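# Growth Rates of the Teaching Dimension for Loop-Free Linear Arithmetic Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The teaching dimension of a program class is a lower bound on the number of examples that an inductive synthesizer needs to identify its target. Jha and Seshia asked for its value on programs over linear integer arithmetic. We determine its growth for every fixed loop-free sketch whose holes are additive constants of absolute value at most $2^w$. The teaching dimension is either bounded, or $w^\beta$ up to powers of $\log w$ for a rational $\beta\ge1$, or $2^{\alpha w}$ up to powers of $w$ for a rational $\alpha>0$. If it is unbounded, it is $\Omega(w)$. The case and the exponent are computable from the sketch, and every such exponent occurs. Logarithmic corrections are unavoidable, since the rates $w^2/\log w$ and $w\log^* w$ both occur. With a single while loop, both the classification and its decidability fail.

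## 1 Introduction

Many program synthesizers start from a *sketch*, a program in which some constants are left as holes [13]. They fill the holes by collecting examples of the intended behavior from an oracle. Jha and Seshia [10] formalized this process as oracle-guided inductive synthesis (OGIS). They showed that the number of examples needed to identify a target from a finite class $\mathcal C$ is at least the teaching dimension $TD(\mathcal C)$ [10, Theorem 6.2].

How much this bound says depends on the size of $TD(\mathcal C)$. The general estimates quoted in [10] are
$$VC(\mathcal C)/\log|\mathcal C|\le TD(\mathcal C)\le|\mathcal C|-1.$$
For a loop-free linear arithmetic sketch with $w$-bit holes, they typically leave the whole range from constant to exponential. The first open problem of [10] asks for the teaching dimension of programs over linear integer arithmetic.

In this paper, we determine which lower bounds the teaching dimension can supply when the sketch is fixed and $w$ grows. Except in item 4, sketches are loop-free and holes never multiply variables. Our contributions are the following.

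1. *Classification.* The teaching dimension is bounded, or $w^{\beta}(\log w)^{\pm O(1)}$ with rational $\beta\ge 1$, or $2^{\alpha w}w^{O(1)}$ with rational $\alpha>0$. The case and the exponent are computable (Theorem 5.1).
2. *Lower bounds.* The same theorem gives two gaps. An unbounded teaching dimension is $\Omega(w)$, and one that is not polynomially bounded is $2^{\Omega(w)}$.
3. *Examples.* Every permitted exponent occurs. So do $w^2/\log w$ and an infinite hierarchy of inverse-Ackermann rates just above $w$ (Theorem 5.10).
4. *Loops.* One while loop destroys both gaps and makes boundedness undecidable (Theorem 5.11).
5. *Queries.* The optimal number of membership and distinguishing-input queries for a deterministic learner also has a computable rational exponential rate (Theorem 6.1).

Section 2 defines the problem, and Section 3 discusses related work. Section 4 fixes notation. Sections 5 and 6 contain the results and their proofs, and Section 7 lists open problems.

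## 2 Sketches and Their Teaching Dimension

A set or function is *definable* if it is first-order definable in Presburger arithmetic $(\mathbb Z,+,<,0,1)$. We write $\|\cdot\|$ for the maximum norm.

**Definition 2.1.** A *sketch* is a definable family of languages $L_a\subseteq\mathbb Z^d$, indexed by hole values $a\in\mathbb Z^m$. Its concept class at word length $w$ is $\mathcal C_w=\{L_a:\|a\|\le2^w\}$.

This covers loop-free programs built from assignments, conditionals, comparisons, addition, subtraction, and multiplication or division by fixed constants. The language $L_a$ may be the set of accepted inputs or the set of input-output pairs.

**Definition 2.2** ([8]). A *teaching set* for $L\in\mathcal C$ is a set of examples on which no other member of $\mathcal C$ agrees with $L$. The *teaching dimension* $TD(\mathcal C)$ is the maximum, over $L\in\mathcal C$, of the least size of a teaching set.

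**Example 2.1.** Let $w\ge1$. The three basic behaviors already appear with one hole.

- If $L_a=\{x:x\le a\}$, then $TD(\mathcal C_w)=2$.
- If $L_a=\{x:a\le x<2a\}$, then $TD(\mathcal C_w)=w+1$.
- If $L_a=\{x:x=a>0\}$, then $TD(\mathcal C_w)=2^w$.

In the last two cases, the hardest target is the empty language.

## 3 Background and Related Work

### 3.1 Teaching

Goldman and Kearns [8] computed the teaching dimension of particular classes, including boxes. Gao, Simon and Zilles [6] studied the teaching of linear sets. Their unknowns are the generators of the set, which act multiplicatively, so their setting differs from ours. Beros, Gao and Zilles [3] classified the arithmetical complexity of teaching problems for general effective families. Hegedüs [9] related membership queries to an extended teaching dimension, and Section 6 uses his halving argument. We know of no earlier classification that covers all definable families.

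### 3.2 Definable Set Systems

The closest general results concern other quantities. Woods [16] showed that counting functions of definable families are piecewise quasi-polynomial. Nguyen and Pak [12] bounded their VC dimension. Basit and Tran [2] showed that shatter functions of real semilinear families grow with integer exponents. Like them, we use compactness to pass to uniform pieces.

A teaching number is a minimum over *sets* of points, and it behaves differently: fractional exponents and inverse-Ackermann factors both arise. Matoušek's $(p,q)$-theorem [11] gives a criterion for such minima to be bounded, but does not determine their growth in $w$.

### 3.3 Tools from Discrete Geometry

Lemma 5.3 is a discrete John-type estimate (compare [14]) for polyhedra with fixed normals. The sumset inequality in the proof of Theorem 5.2 is standard in additive combinatorics. Reducing geometry to order by widely separated scales is the idea behind the stretched grids of Bukh, Matoušek and Nivasch [4]. Our inverse-Ackermann examples come from the interval-chain bounds of Alon, Kaplan, Nivasch, Sharir and Smorodinsky [1].

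## 4 Theoretical Analysis of Sketches: Preliminaries

### 4.1 Basic Notation

Logarithms are binary, $\max\emptyset=0$, and $f\asymp g$ means $f=\Theta(g)$. Implied constants may depend on the fixed formulas. Asymptotic bounds hold for all large values of the argument.

A *cell* is the set of points, in one coset of a full-rank integer lattice, that satisfy finitely many rational linear inequalities. A *linear set* has the form $\{v_0+\sum_i n_iv_i:n_i\in\mathbb N\}$, with finitely many nonzero integer *generators* $v_i$.

We use the decidability of Presburger arithmetic and the following standard facts, all of which are effective.

- Every definable set is a finite disjoint union of cells, by quantifier elimination.
- Every definable set is a finite union of linear sets [7].
- Every definable function is affine on each part of a finite definable partition. In particular, it grows at most linearly.

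Let $h$ be an integer affine function that is nonnegative on a linear set. There it equals $h_0+\sum h_in_i$ with $h_0,h_i\in\mathbb N$. We say that $i$ *feeds* $h$ if $h_i>0$. For every large enough constant $C$,
$$h/C-1\le\max\{n_i:i\text{ feeds }h\}\le h.\tag{1}$$

### 4.2 Piercing Systems

**Definition 4.1.** A *system* consists of a nonempty definable set $\Pi$ of pairs $(a,b)$ with $\|b\|\le\|a\|$, and a definable family of nonempty sets $D(a,b)\subseteq\mathbb Z^d$ indexed by $\Pi$. A set *pierces for $a$* if it meets $D(a,b)$ whenever $(a,b)\in\Pi$. Let $\tau(N)$ be the maximum, over $\|a\|\le N$, of the least size of such a set.

A sketch with at least two languages gives a system. Take the pairs $((N',a),b)$ with $\|a\|,\|b\|\le N'$ and $L_a\ne L_b$, and let $D$ be the symmetric difference $L_a\ominus L_b$. Then $\tau(2^w)=TD(\mathcal C_w)$.

We always assume that $\|x\|=O(1+\|a\|)$ for $x\in D(a,b)$. This loses nothing. For fixed $a$, call two points equivalent if they lie in the same sets $D(a,b)$. There are finitely many classes. The least radius of a ball about the origin that meets all of them is a definable function of $a$, so it is $O(1+\|a\|)$. Intersecting each $D(a,b)$ with this ball does not change $\tau$.

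## 5 Theoretical Analysis of Sketches: Results

**Theorem 5.1.** *Let $f(w)=\tau(2^w)$ for a system, or $f(w)=TD(\mathcal C_w)$ for a sketch. Exactly one of the following holds.*

1. *$f(w)=O(1)$.*
2. *For a rational $\beta\ge1$, $\ \Omega\big(w+(w/\log w)^\beta\big)\le f(w)\le w^\beta(\log w)^{O(1)}$.*
3. *For a rational $\alpha>0$, $\ \Omega(2^{\alpha w})\le f(w)\le2^{\alpha w}w^{O(1)}$.*

*The case and the exponent are computable from the defining formulas.*

We first compute $\alpha$ by a counting argument. If $\alpha=0$, we construct new systems whose variables are bit lengths, and apply the same argument to them to obtain $\beta$. A separate lower bound excludes growth between constant and linear.

### 5.1 Exponential Growth

**Theorem 5.2.** *Every system has a computable rational $\alpha\ge0$ with $\Omega(N^\alpha)\le\tau(N)\le N^\alpha(\log N)^{O(1)}$.*

The proof needs two lemmas. The first estimates the number of points in a cell.

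**Lemma 5.3.** *Fix an integer matrix $A$ with rows $A_1,\dots,A_n$ and a full-rank lattice in $\mathbb Z^d$. Let $P$ be the set of points in a coset that satisfy $Ax\le t$, and suppose $P$ is finite and nonempty. Define its widths by $\omega_j=\max_PA_jx-\min_PA_jx$. Then, uniformly in $t$ and the coset,*
$$|P+P|\asymp|P|\asymp\min_B\prod_{j\in B}(1+\omega_j),$$
*where $B$ ranges over the sets of $d$ linearly independent rows.*

**Proof.** After a change of variables, the coset is $\mathbb Z^d$. A point is determined by the values $A_jx$ for $j\in B$. This gives the upper bounds for $P$ and for $P+P$, whose widths are $2\omega_j$. It remains to bound $|P|$ from below.

Let $y$ be the average of $n$ points of $P$, of which the $j$th minimizes $A_j$. Then $t_j-A_jy\ge\omega_j/n$. The proximity theorem [5], with zero objective, says that if $Ax\le t$ has an integer solution, then every real solution is within distance $O_A(1)$ of one. So some $u\in P$ has $t_j-A_ju\ge\omega_j/n-O(1)$ for all $j$.

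Let $C$ be large. Then $u+z\in P$ for every integer vector $z$ with $|A_jz|\le\omega_j/C$ for all $j$. Indeed, if $\omega_j<C$ then $A_jz=0$, and otherwise the slack at $u$ suffices.

Choose $B$ greedily in order of increasing width. Each row $A_i$ is then a combination of rows in $B$ of width at most $\omega_i$. Hence $z=|\det A_B|\,A_B^{-1}v$ satisfies the condition above for every integer vector $v$ with $|v_j|\le\omega_j/C'$ for $j\in B$, where $C'$ is a larger constant. There are $\Omega(\prod_{j\in B}(1+\omega_j))$ such vectors. ∎

Call a real function on a definable set *tropical* if, on each part of a finite definable partition, it equals
$$\Phi\big(\log(1+g_1),\dots,\log(1+g_r)\big)+O(1).$$
Here the $g_i$ are definable and $\mathbb N$-valued, and $\Phi$ is built from its arguments and $0$ using $+,-,\max,\min$. Tropical functions are closed under these four operations.

Widths are definable. So, by cell decomposition and Lemma 5.3, the logarithm of the cardinality is tropical for every definable family of finite nonempty sets.

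**Lemma 5.4.** *If $F$ is tropical on $\Pi$, then $\max_{\|a\|\le N}F(a,b)=\alpha\log N+O(1)$ for a computable rational $\alpha\ge0$.*

**Proof.** On each part, split the set of tuples $(a,b,g_1,\dots,g_r)$ into linear sets on which every coordinate has constant sign. It suffices to treat one of them.

Put $\xi_i=\log(1+n_i)$. By (1), for each coordinate $h$, the value $\log(1+|h|)$ is within $O(1)$ of the maximum of a fixed subset of the $\xi_i$. All coordinates are $O(1+\|a\|)$, so $\log(1+\|a\|)=\max_i\xi_i+O(1)$. Also $F=\Psi(\xi)+O(1)$, where $\Psi$ is continuous, positively homogeneous and piecewise linear with integer coefficients.

Every nonnegative vector is within $O(1)$ of an attainable $\xi$. The claim therefore holds with $\alpha$ equal to the maximum of $\Psi$ on the unit cube. This maximum is found by solving finitely many rational linear programs. ∎

**Proof of Theorem 5.2.** Decompose the relation $x\in D(a,b)$ into cells, with fibers $P_i(a,b)$. Partition $\Pi$ into cells on each of which every $P_i$ is either always empty, or always nonempty with affine widths $\omega_{ij}(a,b)$. The value $\tau$ lies between the maximum and the sum of its values on these cells. So we may assume that $\Pi$ is one cell, and discard the empty $P_i$.

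For $(a,b)\in\Pi$, define
$$R=\Big\{b':(a,b')\in\Pi,\ \ \tfrac12\le\frac{1+\omega_{ij}(a,b')}{1+\omega_{ij}(a,b)}\le2\text{ for all }i,j\Big\},$$
$$V_i=\bigcup_{b'\in R}P_i(a,b'),\qquad\kappa(a,b)=\min_i\frac{|V_i|}{|P_i(a,b)|}.$$
Lemma 5.3 gives $|P_i(a,b')|\asymp|P_i(a,b)|$ for $b'\in R$. The function $\log\kappa$ is tropical, so $\max_{\|a\|\le N}\kappa\asymp N^\alpha$ by Lemma 5.4.

*Upper bound.* Let $i$ attain the minimum in $\kappa$. With positive probability, $O(\kappa\log N)$ random points of $V_i$ meet all of the $N^{O(1)}$ sets $P_i(a,b')$ with $b'\in R$. For fixed $a$, all values of $b$ are covered by $(\log N)^{O(1)}$ sets $R$, one for each value of the vector $(\lfloor\log(1+\omega_{ij})\rfloor)_{i,j}$.

*Lower bound.* Fix $(a,b)$, an index $i$ and a point $x_0$. Put
$$G=\{(b',x):b'\in R,\ x\in P_i(a,b')\},\qquad H=\{b':(b',x_0)\in G\}.$$
The set $G$ is a cell with a fixed matrix and a fixed lattice. For each $x\in V_i$, choose $b_x$ with $(b_x,x)\in G$. The sums $(b',x_0)+(b_x,x)$, for $b'\in H$ and $x\in V_i$, are all distinct. By Lemma 5.3,
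$$|H|\,|V_i|\le|G+G|=O(|G|)=O\big(|R|\,|P_i(a,b)|\big).$$
Thus $|H|/|R|=O(1/\kappa)$. Summing over $i$, any one point lies in $D(a,b')$ for only an $O(1/\kappa)$ fraction of the $b'\in R$. A piercing set therefore has $\Omega(\kappa)$ points. ∎

### 5.2 Polynomial Growth

We now pass from numbers to their bit lengths. Differences between holes can be much smaller than the holes themselves, so we first choose coordinates that expose all the relevant magnitudes.

#### 5.2.1 Charts

A *frame* is an injective integer affine map $e\mapsto(a,b)$ on $\mathbb Z^\ell$, with the following structure.

- Each coordinate of $e$ is *outer* or *inner*. The vector $a$ is an injective function of the outer coordinates alone.
- The coordinates are divided into nonempty *levels* $1,\dots,k$. We write $e^c$ for the part of $e$ at level $c$. A level is *free* if it has no outer coordinate. Level 1 is not free.
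- Each level $c$ has a distinguished coordinate $t_c$, its *leader*, which is outer unless the level is free. We put $t_{k+1}=1$.

Given a frame, let $Z$ be the set of $(e,x)$ such that $e\in\mathbb N^\ell$ maps into $\Pi$ and $x$ lies in the corresponding set $D(e)$. Fix a quantifier-free definition of $Z$. Its atoms are congruences and comparisons between
$$y_j(x,e_{\rm outer})\quad\text{and}\quad z_j(e_{\rm inner}),\qquad j=1,\dots,J,$$
where $y_j$ is integer affine and $z_j$ is integer linear. Put $\sigma_j=|y_j-z_j|$. Call $j$ *active* if $z_j$ is not the zero form. In that case, let $c(j)$ be the first level that occurs in $z_j$.

Split $Z$ into linear sets, called *pieces*, on which every $y_j$ and every $y_j-z_j$ has constant sign. Write $E_i\in\mathbb N^\ell$ for the $e$-part of a generator, and $E_0$ for that of a base point.

A *chart* adds to these data finite sets $\mathcal F_c$ of integer linear forms in $e^c$, rational vectors $\theta^c$ with leader 1, positive integers $K,\Delta,\Lambda$, and a residue vector $\bar e$. Its *domain* $U$ consists of the $e\equiv\bar e\pmod\Delta$ such that
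$$t_c\ge\Lambda t_{c+1},\qquad t_c/K\le\lambda(e^c)\le Kt_c\qquad(1\le c\le k,\ \lambda\in\mathcal F_c).$$
We require four conditions.

- **(C1)** $\mathcal F_c$ contains the coordinates of level $c$. Up to sign, it contains the level-$c$ part of each $z_j$ with $c(j)=c$. For every proper subspace spanned by some of the vectors $E_i^c$, it contains a nonzero form vanishing on that subspace.
- **(C2)** $1/K<\lambda(\theta^c)<K$ for all $\lambda\in\mathcal F_c$.
- **(C3)** Every nonzero determinant of $\ell$ of the vectors $E_i$ divides $\Delta$. Also, $\Lambda\ge2$ is large enough for the proofs of Lemmas 5.6 and 5.7.
- **(C4)** $U$ maps into $\Pi$.

The constants in those two proofs do not depend on $\Lambda$. They come from $K$, $\Delta$ and the norms of finitely many explicit matrices and their inverses. So the threshold in (C3) is computable from the other data.

**Lemma 5.5.** *One can compute finitely many charts whose images cover $\Pi$.*

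**Proof.** By compactness, for existence it suffices to cover each point $(a,b)$ of $\Pi$ in each elementary extension $\mathbb Z^*$ of $\mathbb Z$. A finite cover can then be found by search, because being a chart and being a cover are decidable.

Let $V$ be the rational span of 1 and the coordinates of $(a,b)$. Let $V_a$ be the span of 1 and the coordinates of $a$. Two nonzero elements have the same *magnitude* if each is bounded in absolute value by a standard multiple of the other.

For each magnitude $\mu$ in $V$, choose a basis of $(V_a)_{\le\mu}/(V_a)_{<\mu}$ and extend it to a basis of $V_{\le\mu}/V_{<\mu}$. After scaling, represent the basis vectors by positive elements of $\mathbb Z^*$. Those of the first kind are taken in $V_a$ and declared outer. At the smallest magnitude the space is $\mathbb Q$, and we take the basis 1. The other magnitudes, in decreasing order, are the levels.

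We obtain a basis $1,e_1,\dots,e_\ell$ of $V$, in which 1 and the outer elements span $V_a$. Every nonzero rational form in the elements of one level has the magnitude of that level. Level 1 is not free, because $\|b\|\le\|a\|$.

The point $(a,b)$ is a rational affine function of $e$. Replace each $e_i$ by $\lfloor e_i/q\rfloor$, where $q$ is a common denominator. The linear coefficients become integers. The constant term is then rational and lies in $\mathbb Z^*$, so it is integral too. Each $e_i$ is an affine function of $(a,b)$, and each outer $e_i$ is an affine function of $a$. By linear independence these identities hold formally, which gives the required injectivity. We have a frame.

Choose $\mathcal F_c$ and $\Delta$ as in (C1) and (C3). Take a quantifier-free definition of the preimage of $\Pi$. Add the first-level part of each of its nonconstant inequalities to the appropriate $\mathcal F_c$, and make $\Delta$ a multiple of its moduli. Orient all forms to be positive at $e$, and let $\bar e$ be the residue of $e$. Choose $\theta^c$ close to the standard part of the ratio $e^c/t_c$, and then choose $K$ large.

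For large $\Lambda$, every atom of that definition has the same truth value throughout $U$ as at $e$. So (C4) holds, and $e$ satisfies the conditions defining $U$. ∎

A chart with $k=0$ covers a single pair and contributes at most 1 to $\tau$. From now on, $k\ge1$.

#### 5.2.2 The Problem on Bit Lengths

Fix a chart. A *profile* is an integer vector $\nu$ with $\nu_1>\dots>\nu_k>0$. Its *outer part* consists of the entries at non-free levels. Informally, $\nu_c$ is the bit length of $t_c$, and the vector $\eta$ below lists the bit lengths of the $y_j$.

A *support* is a piece that contains a point with $e\equiv\bar e\pmod\Delta$, together with sets $I_1,\dots,I_k$ of its generators. For each $c$ we require that:

- the vectors $E_i^c$, for $i\in I_c$, form a basis of the level-$c$ space in which $\theta^c$ has positive coordinates;
- $E_i^{c'}=0$ whenever $i\in I_c$ and $c'>c$.

**Definition 5.1.** A vector $\eta\in\mathbb N^J$ *serves* $\nu$ if there are a support and numbers $m_i\in\mathbb N$, one for each generator of its piece, such that:

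- **(S1)** $m_i\le\nu_c$ whenever $E_i^c\ne0$, with equality for $i\in I_c$;
- **(S2)** $\eta_j=\max\{m_i:i\text{ feeds }|y_j|\}$ for every $j$;
- **(S3)** $\max\{m_i:i\text{ feeds }\sigma_j\}\ge\nu_{c(j)}$ for every active $j$.

These conditions use only order. Hence they have the following *invariance*. If $\eta$ serves $\nu$, the map $g:\mathbb N\to\mathbb N$ is nondecreasing with $g(0)=0$, and $g(\nu)$ is a profile, then $g(\eta)$ serves $g(\nu)$. Any profile can be sent to any other by such a map. So either every profile is served or none is.

If every profile is served, we obtain a system. Its first parameter is an outer part, its second is a profile with that outer part, and its sets consist of the serving vectors. Let $T_U(W)$ be its function $\tau(W)$. If no profile is served, put $T_U(W)=\infty$ for $W\ge k$.

We show that $T_U$ controls $\tau$ from both sides.

**Lemma 5.6.** *For a finite cover by charts, $\tau(2^w)=O\big(1+\sum_UT_U(w+O(1))\big)$.*

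**Proof.** Let $e\in U$, put $\nu_c=\lfloor\log t_c\rfloor$, and suppose that $\eta$ serves $\nu$. We first find $x\in D(e)$ with
$$1+|y_j|\asymp2^{\eta_j}\ \text{ for all }j,\qquad\sigma_j=\Omega(t_{c(j)})\ \text{ for active }j.\tag{2}$$

Let $n^\circ$ be the coefficient vector of a point of the piece whose $e$-part is congruent to $\bar e$. Fix a small $\varepsilon>0$ and put $I=\bigcup_cI_c$. For $i\notin I$, choose $n_i\equiv n_i^\circ\pmod\Delta$ with $\varepsilon2^{m_i}\le n_i<\varepsilon2^{m_i}+\Delta$. Determine the other coefficients from
$$\sum_{i\in I}n_iE_i=e-E_0-\sum_{i\notin I}n_iE_i.$$
The matrix on the left is block triangular and nonsingular, and its determinant divides $\Delta$. The right side is congruent to $\sum_{i\in I}n_i^\circ E_i$ modulo $\Delta$. Hence the solution is integral.

We claim, by descending induction on $c$, that $n_i$ is positive and $n_i\asymp t_c$ for $i\in I_c$. By (S1) and the induction hypothesis, the equations at level $c$ read
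$$\sum_{i\in I_c}n_iE_i^c=e^c+O(\varepsilon t_c+t_{c+1}).$$
By (C1) and (C2), each coordinate functional of this basis is a positive multiple of a form in $\mathcal F_c$. So the coordinates of $e^c$ are positive and of order $t_c$. The claim follows when $\varepsilon$ is small and $\Lambda$ is large.

We have found a point $(e,x)$ of the piece with $n_i\asymp2^{m_i}$ for all $i$. Conditions (S2) and (S3) give (2).

Now fix $a$, and hence the outer coordinates of $e$. Fix a small $\delta>0$. Classify the points of $\mathbb Z^d$ by their residues modulo the moduli in the definition of $Z$, by the signs of the $y_j$, and by $\lfloor\log_{1+\delta}|y_j|\rfloor$ for $y_j\ne0$.

Suppose that $x\in D(e)$ satisfies (2) and that $x'$ lies in the same class. For active $j$, we have $|y_j(x)|\le\sigma_j+|z_j|=O(\sigma_j)$, and so
$$|y_j(x')-y_j(x)|\le\delta|y_j(x)|<\sigma_j.$$
For inactive $j$, only the sign of $y_j$ matters. Thus every atom keeps its truth value, and $x'\in D(e)$.

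Each $\eta$ is compatible, in the sense of (2), with $O(1)$ classes. Take an optimal set of vectors serving all profiles with the outer part determined by $a$. One point from each compatible class then meets every $D(e)$ of this chart over $a$. Finally, $\nu_1\le w+O(1)$ when $\|a\|\le2^w$, because $t_1$ is an affine function of $a$. ∎

For the converse, we extract a serving vector from any example that is not too close to a boundary.

**Lemma 5.7.** *There is a constant $C$ with the following property. Let $e\in U$ and $x\in D(e)$, let $\nu$ be a profile, and let $g:\mathbb R\to\mathbb N$ be nondecreasing with $g(0)=0$. Suppose that*

- *$g=\nu_c$ on $[t_c/C,Ct_c]$ for every $c$, and*
- *$g(\sigma_j/C-1)\ge\nu_{c(j)}$ for every active $j$.*

*Then $\nu$ is served by some $\eta$ with $\eta_j\in g\big([\,|y_j|/C-1,\ |y_j|\,]\big)$ for all $j$.*

**Proof.** Take $C\ge K$ large enough for (1). Write $(e,x)$ as a point of a piece, with coefficients $n_i$. Let $v^c$ be the sum of the terms $n_iE_i^c$ with $n_i\ge t_c/C$. Then $\|e^c-v^c\|=O(1+t_c/C)$. For large $C$ and $\Lambda$, every form in $\mathcal F_c$ is therefore positive at $v^c$.

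By Carathéodory's theorem for cones, $v^c$ is a positive combination of linearly independent vectors $E_i^c$, $i\in I_c$, all with $n_i\ge t_c/C$. They form a basis, since otherwise a form in $\mathcal F_c$ would vanish at $v^c$. The coordinate functionals of this basis are multiples of forms in $\mathcal F_c$, so they are positive at $\theta^c$ as well.

If $i\in I_c$ and $E_i^{c'}\ne0$ for some $c'>c$, then $t_c/C\le n_i\le Kt_{c'}\le Kt_c/\Lambda$. This is impossible when $\Lambda>CK$. So we have a support.

Put $m_i=g(n_i)$ and define $\eta$ by (S2). Condition (S1) holds because $n_i\le Kt_c$ whenever $E_i^c\ne0$, and $n_i\ge t_c/C$ for $i\in I_c$. Condition (S3) and the assertion about $\eta_j$ follow from (1). ∎

Both remaining lower bounds use random points of $U$. Let $s_1,\dots,s_k$ be scales such that every ratio $s_c/s_{c+1}$ exceeds a large constant, where $s_{k+1}=1$. Restrict each coordinate at level $c$ to the integers of the correct residue within $\delta's_c$ of the corresponding coordinate of $s_c\theta^c$. Give each outer coordinate its least allowed value. Choose the inner coordinates uniformly and independently.

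For a small constant $\delta'$, condition (C2) gives $e\in U$ and $s_c/2\le t_c\le2s_c$. The vector $a$ depends only on the non-free scales. Now fix $x$ and an active $j$. Condition on everything except one coordinate of level $c(j)$ that occurs in $z_j$. This gives
$$\Pr[\sigma_j\le s_{c(j)}/\rho]=O(1/\rho)\qquad(1\le\rho\le s_{c(j)}).\tag{3}$$

**Lemma 5.8.** *For all large $\rho$ and all $W\ge k$, $\ \tau(\rho^{6W})=\Omega\big(\min\{\rho,T_U(W)\}\big)$.*

**Proof.** Fix an outer part that attains $T_U(W)$. For each profile $\nu$ with this outer part, use the scales $s_c=\rho^{5\nu_c}$. All these profiles give the same $a$, and $\|a\|\le\rho^{6W}$. Let $g(v)$ be the nearest integer to $\frac15\log_\rho v$ for $v\ge1$, and let $g(v)=0$ otherwise. Then $g=\nu_c$ on $[s_c/\rho^2,s_c\rho^2]$.

Let $X$ pierce for $a$, and suppose that $|X|$ is below a small constant times $\rho$. Fix $\nu$. By (3) and the union bound, some outcome $e$ has $\sigma_j>s_{c(j)}/\rho$ for all $x\in X$ and all active $j$. Some $x\in X$ lies in $D(e)$, and Lemma 5.7 applies to it.

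The numbers $y_j$ depend only on $x$ and $a$, and $g$ takes at most two values on $[\,|y_j|/C-1,|y_j|\,]$. So each $x$ gives at most $2^J$ vectors $\eta$ as $\nu$ varies. Hence $T_U(W)\le2^J|X|$. ∎

### 5.3 Bounded vs. Linear Growth

Lemma 5.8 loses a factor $\log w$ in the word length. To obtain the exact gap, we shift the free levels together by constant factors.

**Lemma 5.9.** *For every chart, either $T_U\le1$ or $\tau(2^w)=\Omega(w)$.*

**Proof.** Fix a large constant $Q$ and let $M\ge k$. Choose $u$ uniformly from $\{1,\dots,M\}$. Regard level $k+1$ as non-free, and put
$$s_c=\begin{cases}Q^{2M(k+1-c)}&\text{if $c$ is not free},\\ Q^us_{c+1}&\text{if $c$ is free and $c+1$ is not},\\ Qs_{c+1}&\text{if $c$ and $c+1$ are both free}.\end{cases}$$
Then $s_c\ge Q^{2M}s_{c+1}$ for non-free $c\le k$. Draw a random $e$ at these scales. The vector $a$ does not depend on the outcome, and $\|a\|=2^{O(M)}$.

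Call $x$ *exceptional* for an outcome if one of the following holds:

- $|y_j|\in[s_c/Q,Qs_c]$ for some $j$ and some free $c$;
- $\sigma_j\le s_{c(j)}/M$ for some active $j$ with $c(j)$ non-free.

For fixed $x$, $j$ and $c$, the first event occurs for at most three values of $u$. Together with (3), this shows that each $x$ is exceptional with probability $O(1/M)$.

Suppose that, for every $M$ and every outcome, all points of $D(e)$ are exceptional. Then piercing for $a$ needs $\Omega(M)$ points. Since $\tau$ is nondecreasing, $\tau(2^w)=\Omega(w)$.

Otherwise, fix $M$, an outcome and a non-exceptional $x\in D(e)$. Define a step function $g$ as follows. Step $c$ begins at $s_c/\sqrt Q$ if $c$ is free, and at $\sqrt Q\,s_{c+1}$ if not. It ends where step $c-1$ begins, and step 1 is unbounded. Let $g=\nu_c:=k+1-c$ on step $c$, and let $g=0$ below step $k$. Each step contains $[t_c/C,Ct_c]$. The step of a free level is exactly $[s_c/\sqrt Q,\,s_c\sqrt Q)$.

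We check the second hypothesis of Lemma 5.7 for an active $j$, with $c=c(j)$.

- If $c$ is not free, then $\sigma_j/C-1\ge s_c/(CM)-1\ge\sqrt Q\,s_{c+1}$.
- If $c$ is free, then $|z_j|\asymp s_c$ by (C1), with constants independent of $Q$. Since $|y_j|\notin[s_c/Q,Qs_c]$, we get $\sigma_j=\Omega(s_c)$. So $\sigma_j/C-1\ge s_c/\sqrt Q$.

The lemma gives a vector $\eta$ that serves $\nu$. As $x$ is not exceptional, no interval $[\,|y_j|/C-1,|y_j|\,]$ meets the step of a free level. So each $\eta_j$ is 0 or an entry of the outer part of $\nu$. By invariance, every profile is served by a vector that depends only on its outer part. Thus $T_U\le1$. ∎

**Proof of Theorem 5.1.** A sketch with only one language is in case 1, so consider a system. Compute $\alpha$ by Theorem 5.2. If $\alpha>0$, we are in case 3.

Suppose that $\alpha=0$, and compute a cover by charts. No $T_U$ is infinite, since Lemma 5.8 would then give $\tau(\rho^{6k})=\Omega(\rho)$. Apply Theorem 5.2 to each $T_U$, and let $\beta$ be the largest exponent obtained. Lemma 5.6 gives
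$$f(w)\le w^\beta(\log w)^{O(1)}.$$
Lemma 5.8, with $\rho=\lceil w^{\beta+1}\rceil$ and $W=\lfloor w/(6\log\rho)\rfloor$, gives
$$f(w)=\Omega\big((w/\log w)^\beta\big).$$

If $\beta<1$, then $f(w)=o(w)$. By Lemma 5.9 every $T_U$ is at most 1, so $f$ is bounded by Lemma 5.6. If $\beta\ge1$, some $T_U$ is unbounded, and Lemma 5.9 gives $f(w)=\Omega(w)$. ∎

### 5.4 Attainable Growth Rates

Put $\mathrm{inv}_2(w)=\lceil\log w\rceil$. Let $\mathrm{inv}_{m+1}(w)$ be the number of applications of $\mathrm{inv}_m$ needed to bring $w$ down to at most 1. Thus $\mathrm{inv}_3=\log^*$.

**Theorem 5.10.** *Every rational $\alpha>0$ and every rational $\beta\ge1$ is the exponent of some sketch in Theorem 5.1. There are also sketches with teaching dimension $\Theta(w\,\mathrm{inv}_m(w))$, for each $m\ge3$, and $\Theta(w^2/\log w)$.*

**Proof.** Let $(F_b)_{b\in B}$ be a definable family of nonempty sets, with $0\notin B$. Put $L_b=F_b\sqcup\{b\}$ for $b\in B$, and $L_b=\emptyset$ otherwise. Disjoint unions are encoded by a tag coordinate.

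Each nonempty $L_b$ is taught by the single example $b$. A teaching set for $\emptyset$ must meet every nonempty $L_b$, and in it the example $b$ can be replaced by any point of $F_b$. So $TD(\mathcal C_w)$ is the piercing number of $\{F_b:b\in B,\ \|b\|\le N\}$, where $N=2^w$. It suffices to construct such families. Let $p,q$ be positive integers.

**Language Family 1.** The holes are integers $h_1,\dots,h_q\ge1$ and vectors $u_i\in[0,h_i)^p$. With $h_0=1$, put
$$F=\bigsqcup_{i=1}^q\big(u_i+[0,h_{i-1})^p\big).$$

Some $i$ has $h_i\le N^{1/q}h_{i-1}$. Let $r$ be the power of two with $r\le h_{i-1}<2r$. The $i$th cube contains a point of $r\mathbb Z^p\cap[0,4rN^{1/q})^p$. Taking all $i$ and $r$ gives a piercing set of size $O(wN^{p/q})$.

Conversely, let $M=\lfloor N^{1/q}\rfloor$ and $h_i=M^i$. For each $i$ there are $M^p$ disjoint choices for the $i$th cube. A set of fewer than $M^p$ points misses one choice for every $i$. So $\alpha=p/q$.

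The next two families are described using parameters in $\{0,\dots,w\}$, constraints $i\le j$ or $i+1\le j$, and products of intervals $[i,j)$ or $[i,i+1)$. To obtain a family with $w$-bit holes, replace each parameter $i$ by a hole $u\ge1$, and $i+1$ by $2u$.

This replacement preserves the piercing number. In one direction, put $i=\lceil\log u\rceil$ and send each coordinate $x$ of a piercing point to $2^x$. In the other, restrict to $u=2^i$ and send $x$ to $\lfloor\log x\rfloor$. In particular, the intervals $[i,i+1)$ give $\beta=1$.

**Language Family 2.** Take the complete $p$-ary tree of depth $q$. Each node $v$ carries a nonempty interval $I_v\subseteq[0,w)$ contained in that of its parent. Leaves carry intervals of length 1. Each internal node also carries a point $z_v\in I_v$. Put
$$F=\bigsqcup_{v\text{ internal}}\Big(\{z_v\}\times\prod_{v'\text{ child of }v}I_{v'}\Big).$$

At some internal node $v$, all children have length at least $|I_v|/w^{1/q}$. Otherwise, descending through short children would reach a leaf of length below 1. Let $r$ be the largest power of two not exceeding the length of the shortest child. The component of $v$ contains a tuple $(z,x_1,\dots,x_p)$ in which each $x_j$ is a multiple of $r$ within $2rw^{1/q}$ of $z$. There are $O(w^{1+p/q}\log w)$ such tuples in all.

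Conversely, let $M=\lfloor w^{1/q}\rfloor$ and give the root the interval $[0,M^q)$. Give each child, independently and uniformly, one of the $M$ equal parts of its parent. Choose $z_v$ uniformly in $I_v$. Then $z_v$ is uniform in $[0,M^q)$, and any fixed tagged tuple lies in $F$ with probability at most $M^{-q-p}$. So $\beta=1+p/q$.

**Language Family 3.** The parameters are $i_0<\dots<i_{2m}$. The set $F$ consists of the triples whose entries lie in three different intervals $[i_{r-1},i_r)$.

Its piercing number is the least number of triples that stab every chain of $2m$ consecutive nonempty intervals in a range of $w$ integers. For fixed $m\ge3$, this number is $\Theta(w\,\mathrm{inv}_m(w))$ by [1]; see also [4, Theorems 4.3 and 4.4].

**Language Family 4.** Here we use the holes directly. They satisfy $1\le u\le v$, $0\le s\le v$ and $z\ge1$. Put
$$F=[s,s+u)\ \sqcup\ \big([u,2v)\times[z,2z)\big).$$

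If $v\le u\sqrt w$, let $r$ be the power of two in $(u/2,u]$. The first component contains a multiple of $r$ below $4r\sqrt w$. These points number $O(w^{3/2})$ in all. Otherwise, the second component contains a pair made of a power of $\lfloor\sqrt w\rfloor$ and a power of two. There are $O(w^2/\log w)$ such pairs in range.

Conversely, take a piercing set with fewer than $w^2$ points. Let $u=w^{3i}$ and $v=w^2u\le N$. For some $s\in\{0,u,\dots,(w^2-1)u\}$, the set misses $[s,s+u)$. It must therefore meet every rectangle $[u,2v)\times[2^j,2^{j+1})$ with $0\le j\le w$. As $i$ and $j$ vary, these are $\Omega(w^2/\log w)$ disjoint rectangles. ∎

### 5.5 Loop-Free vs. While Programs

**Theorem 5.11.** *For every decidable set $S$ of positive integers, there is an always terminating linear arithmetic program with one hole and one while loop such that $TD(\mathcal C_w)=|S\cap[1,2^w]|$. Boundedness of the teaching dimension is undecidable for such programs.*

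**Proof.** A counter machine deciding $S$ can be written as one loop with a linear arithmetic body. Let the program accept $x$ exactly when $x=a$ and $a\in S$. Teaching the empty language needs every point of $S\cap[1,2^w]$, and each other language needs one example.

For undecidability, let $S$ consist of the $a$ such that a given machine halts within $a$ steps. The teaching dimension is bounded exactly when the machine does not halt. ∎

In particular, the rates $\log w$ and $2^{\sqrt w}$, both excluded by Theorem 5.1, occur with one loop.

## 6 Analysis of OGIS for Sketches

A teacher knows the target, but a learner does not. Consider the OGIS interface $\{q_{\rm mem},q_{\rm diff}\}$ of membership and distinguishing-input queries [10]. Let $Q(w)$ be the least worst-case number of queries with which a deterministic learner, of unlimited computational power, identifies every target in $\mathcal C_w$. A valid answer to $q_{\rm diff}$ can be computed without knowing the target, so only membership queries matter.

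**Theorem 6.1.** *For every sketch with at least two languages, there is a computable rational $\gamma$ with $\Omega(2^{\gamma w})\le Q(w)\le2^{\gamma w}w^{O(1)}$. It is at least the exponent $\alpha$ of Theorem 5.2.*

**Proof.** The sets $\{a:x\in L_a\}$ are Boolean combinations of a fixed number of halfspaces and residue classes. So their VC dimension has a computable bound. By the Vapnik–Chervonenkis approximation theorem [15], there is a computable odd $h$ with the following property. Every finite nonempty set of languages of the sketch has $h$ members, with repetition, that estimate the fraction containing $x$ to within $1/5$, for every $x$.

Form the system whose sets are the nonempty differences $G\ominus L_b$. Here $G$ is the pointwise majority of $h$ languages of the sketch, and its holes form the first parameter, with a norm bound as in Section 4.2. Let $\tau'=\tau'(2^w)$ be its piercing function. Taking the $h$ languages equal shows that $\tau'\ge TD(\mathcal C_w)$. By Theorem 5.2, it suffices to prove
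$$\tau'-1\le Q(w)\le O(w\tau').$$

For the lower bound, answer the learner's queries according to $G$. After at most $Q(w)$ queries, at most one language remains consistent. The queried points, with at most one more, meet every nonempty $G\ominus L_b$.

For the upper bound, let $V$ be the set of languages consistent with the answers so far. If some point receives each label from at least a quarter of $V$, query it. Otherwise the pointwise majority of $V$ is one of the languages $G$, and we query a piercing set for $G$. If all answers agree with $G$, the target is $G$. If not, $V$ shrinks by a factor of four. Since $\log|\mathcal C_w|=O(w)$, there are $O(w)$ rounds. ∎

So one can decide whether the teaching bound is tight for this interface up to a factor polynomial in $w$: this holds exactly when $\gamma=\alpha$. It can fail. The singletons $L_a=\{a\}$ have $\alpha=0$ and $\gamma=1$.

## 7 Conclusion

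For fixed loop-free linear arithmetic sketches with additive holes, we determined the possible exponents of the teaching dimension and showed how to compute them. This fixes, up to logarithmic factors in its value, the lower bound that the teaching argument of [10] gives for each such sketch. Several questions remain open.

- Our algorithm searches for a cover whose existence follows from compactness. We have no bound on its running time.
- Language Families 3 and 4 show that the lower-order factors vary widely. We do not know which factors occur, or whether $TD(\mathcal C_w)=O(w)$ is decidable.
- Theorem 5.11 uses the full power of counter machines. A classification may still hold for restricted loops, or for restricted uses of holes as coefficients.

## References

[1] N. Alon, H. Kaplan, G. Nivasch, M. Sharir and S. Smorodinsky. Weak ε-nets and interval chains. *J. ACM* 55(6), 2008.

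[2] A. Basit and C.-M. Tran. On the shatter function of semilinear set systems. arXiv:2501.10032.

[3] A. A. Beros, Z. Gao and S. Zilles. Classifying the arithmetical complexity of teaching models. arXiv:1610.08590.

[4] B. Bukh, J. Matoušek and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. arXiv:0812.5039.

[5] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming* 34, 1986.

[6] Z. Gao, H. U. Simon and S. Zilles. On the teaching complexity of linear sets. *ALT*, 2015.

[7] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.

[8] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.* 50, 1995.

[9] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[10] S. Jha and S. A. Seshia. A theory of formal synthesis via inductive learning. arXiv:1505.03953.

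[11] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.* 31, 2004.

[12] D. Nguyen and I. Pak. VC-dimension of short Presburger formulas. arXiv:1710.04171.

[13] A. Solar-Lezama, L. Tancau, R. Bodík, S. A. Seshia and V. Saraswat. Combinatorial sketching for finite programs. *ASPLOS*, 2006.

[14] T. Tao and V. Vu. John-type theorems for generalized arithmetic progressions and iterated sumsets. *Adv. Math.* 219, 2008.

[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[16] K. Woods. Presburger arithmetic, rational generating functions, and quasi-polynomials. *J. Symbolic Logic* 80, 2015.
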